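# Worst-Case Diagonal Shifts in Limited-Memory LDLᵀ Factorization: The Cost of Keeping the Largest Entries

Claude

*Autonomous unpublished manuscript*

**Abstract:** The limited-memory factorizations of Lin and Moré (1999) and Orban (2013) keep the largest entries of each column, so that fill may evict entries of the input matrix. We ask how large a diagonal this rule needs in order to avoid breakdown. Consider symmetric matrices of order at most $n=\beta^t$, $t\ge3$, with at most $\beta$ nonzeros per column and an off-diagonal part of spectral norm at most one. For large $\beta$ and a memory parameter $p\le\beta/28$, the answer lies between constant multiples of $\beta^{1/2-1/t}$ and $\beta^{1/2-1/(8t)}$. If eviction is forbidden and the memory is unchanged, the answer is $\beta^{1/4}$, up to a factor $O(\sqrt{\log n})$. In the same range of $\beta$ and $p$, the classical bound $\beta^{1/2}$ on the shift is sharp up to a constant, even for quasi-definite or positive definite matrices whose scaled form has condition number below 3. All results are worst-case statements in exact arithmetic.

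**Key Words:** Incomplete Factorization, Limited-Memory Factorization, Symmetric Quasi-Definite, Breakdown, Diagonal Shift.

## 1 Introduction

A symmetric matrix is called quasi-definite (SQD) if it can be reordered as

$$\begin{bmatrix}E&C^{\mathsf T}\\ C&-F\end{bmatrix}\tag{1.1}$$

with $E$ and $F$ positive definite. In any ordering, such a matrix has an exact LDLᵀ factorization whose pivots have the signs of its diagonal (Vanderbei, 1995). Orban (2013) computes incomplete factors by the rule of Lin and Moré (1999). If column $j$ of the input has $n_j$ nonzeros below the diagonal, then the $n_j+p$ largest entries of column $j$ of the factor are kept. We call this the *largest-entry rule*. After a breakdown, the diagonal is shifted away from zero and the computation restarts.

Both papers prove that any shift above $\beta^{1/2}$ suffices for the scaled matrix, where $\beta$ bounds the number of nonzeros per column. That proof uses diagonal dominance and applies whichever entries are dropped. Since no shift was needed in Orban's interior-point experiments, one may expect that keeping the largest entries earns a better guarantee.

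To examine this, we compare it with *protected rules*, which keep the $n_j$ original positions and at most $p$ others, chosen in any way. The memory bound is the same. The largest-entry rule differs in that fill can *evict* an original entry.

Say that a factorization *succeeds* if every pivot is nonzero and has the sign of the corresponding diagonal entry. Consider all symmetric matrices of order at most $n$, with at most $\beta$ nonzeros per column, whose off-diagonal part has spectral norm at most one and whose diagonal entries have modulus at least $\alpha$. They are SQD when $\alpha>1$. Let $\alpha_{\rm L}(n,\beta,p)$ be the infimum of those $\alpha$ for which the largest-entry rule succeeds on all of them. Define $\alpha_{\rm P}(n,\beta,p)$ likewise, requiring every protected rule to succeed. A first pivot of the wrong sign can be made zero by enlarging its diagonal entry, so counting only zero pivots as failures gives the same thresholds.

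**Theorem 1.1** *Let $\beta$ exceed a suitable absolute constant, let $0\le p\le\beta/28$, and let $n=\beta^t$ with $t\ge3$. Then*

$$\tfrac1{220}\,\beta^{\frac12-\frac1t}\le\alpha_{\rm L}(n,\beta,p)\le41\,\beta^{\frac12-\frac1{8t}},$$

$$\tfrac17\,\beta^{\frac14}\le\alpha_{\rm P}(n,\beta,p)\le13\,\beta^{\frac14}\lceil\log_2n\rceil^{\frac12}.$$

In this range, the largest-entry rule improves on diagonal dominance by a power of $\beta$ for each fixed $t$. The improvement fades as the order grows, and only a constant factor remains once $t$ is of order $\log\beta$. For each fixed $t>4$, forbidding eviction gains a power of $\beta$.

The cause is a feedback loop. A block of the input may have small norm because its entries cancel. Fill can evict the entries of one sign and leave a block of much larger norm. That block then produces larger fill, which evicts larger entries. In our construction each round multiplies the order of the matrix by about $\beta$.

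Section 2 states the algorithm and two lemmas. Sections 3 and 4 prove the upper and lower bounds for the largest-entry rule, and §5 treats protected rules. Section 6 draws consequences for the shift strategy and for interior-point matrices. Section 7 considers memory parameters larger than $\beta$, and §8 lists open questions.

### 1.1 Related Research

Existence of incomplete factors was established for M-matrices by Meijerink and van der Vorst (1977) and extended to H-matrices by Manteuffel (1980), who also developed the shift strategy. Varga, Saff, and Mehrmann (1980) show that the H-matrix property is the right condition when only the moduli of the entries are known. For a constant diagonal $\alpha$ and off-diagonal part $A$, it reads $\alpha>\|\,|A|\,\|$, and $\|\,|A|\,\|$ can be of order $\beta^{1/2}\|A\|$. Our existence theorems use cancellation among the entries and reach beyond H-matrices.

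Breakdown on positive definite matrices has been known since Kershaw (1978). Eijkhout (1999) surveys remedies, and Scott and Tůma (2024) give a recent account. The schemes of Ajiz and Jennings (1984) and Tismenetsky (1991) prevent it by changing the updates. Here the updates are left unchanged.

The largest-entry rule with $p=0$ is due to Jones and Plassmann (1995). The closest results to ours are Theorem 3.2 of Lin and Moré (1999) and Theorems 3.1 and 3.2 of Orban (2013). Scott and Tůma (2014) develop a related signed factorization with two shifts. We claim no novelty for protecting the input pattern, which is the principle of the classical no-fill factorization. We know of no published lower bound of order $\beta^{1/2}$ on the shift for well-conditioned matrices, and of no analysis of the effect of eviction on the shift.

### 1.2 Notation

The spectral norm is $\|X\|$, the largest absolute row sum is $\|X\|_\infty$, and the Schatten $q$-norm is $\|X\|_{(q)}$. We write $r(X)$ for the largest Euclidean norm of a row and $r_q(X)$ for the $\ell_q$ norm of the vector of Euclidean row norms. The entrywise product is $X\circ Y$, and $\mathbf 1$ is a vector of ones. A matrix is *$M$-sparse* if each column has at most $M$ nonzeros. Its rows are unrestricted.

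The input $K$ is real symmetric with at most $\beta$ nonzeros per column. Its off-diagonal part is $A$ and its strict lower triangle is $T$. We set

$$m:=\beta+p,\qquad\tau:=\|T\|,\qquad\chi:=r(T).$$

In all existence results, $\alpha>0$ is a lower bound on the $|K_{ii}|$.

## 2 Background

We write Algorithm 3.2 of Orban (2013) in terms of the entries before division by the pivot.

**Algorithm 2.1** For $j=1,\dots,n$:

1. Set $d_j=K_{jj}-\sum_{l<j}v_{jl}^2/d_l$. Stop if $d_j=0$.
2. For $i>j$, compute the *candidates* $v_{ij}=K_{ij}-\sum_{l<j}w_{il}w_{jl}/d_l$.
3. Select the positions to keep. Set $w_{ij}=v_{ij}$ there and $w_{ij}=0$ elsewhere. Set $\ell_{ij}=w_{ij}/d_j$.

The largest-entry rule keeps the $\min(n_j+p,n-j)$ candidates of largest modulus, with ties broken arbitrarily. Orban also considers a second variant, with $w_{jl}$ in place of $v_{jl}$ in Step 1. All our theorems hold for either variant.

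For a small instance of eviction, apply the second variant with $p=0$ to the SQD matrix

$$\begin{bmatrix}-1&2&2&4&0\\2&1&0&0&1\\2&0&1&0&1\\4&0&0&1&0\\0&1&1&0&-1\end{bmatrix}.$$

The protected rule gives the pivots $-1,5,5,17,-7/5$. Under the largest-entry rule, $v_{42}=v_{43}=8$ evict both entries of the last row, and $d_4=-43/5$.

Let $W_j$ and $T_j$ be obtained from $(w_{il})$ and $T$ by setting all columns after the $j$-th to zero. Define

$$\Lambda_j:=\operatorname{diag}(d_1^{-1},\dots,d_j^{-1},0,\dots,0),\qquad U_j:=W_j\Lambda_jW_j^{\mathsf T}.$$

Since $W_j$ is strictly lower triangular,

$$v_{il}=(T-U_j)_{il}\qquad(l\le j+1,\ i>l).\tag{2.1}$$

Call stage $j$ *safe* if

$$|d_l-K_{ll}|\le\alpha/2\quad(l\le j),\qquad r(W_j)\le2\chi,\qquad\|W_j\|\le\alpha/4.$$

Stage 0 is safe. At a safe stage $\|\Lambda_j\|\le2/\alpha$, and safety of stage $n$ implies success.

**Lemma 2.2** *Let $\alpha\ge4\chi$ and let stage $j<n$ be safe. Then $|d_{j+1}-K_{j+1,j+1}|\le\alpha/2$ and $r(W_{j+1})\le2\chi$. Hence stage $j+1$ is safe provided that $\|W_{j+1}\|\le\alpha/4$.*

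**Proof.** We have $r(U_j)\le r(W_j)\|\Lambda_j\|\|W_j\|\le\chi$. By (2.1), the candidates in the first $j+1$ columns have row norms at most $2\chi$. The correction in Step 1 therefore has modulus at most $8\chi^2/\alpha\le\alpha/2$. □

**Lemma 2.3** *We have $W_{j+1}=T_{j+1}-Y-Z$, where $Y$ is the restriction of $U_j$ to the kept or original subdiagonal positions of the first $j+1$ columns, and $Z$ holds the candidates at the evicted positions of those columns.*

*For a protected rule, $Z=0$ and $Y$ is $m$-sparse. For the largest-entry rule, $Y$ and $Y+Z$ are $(2\beta+p)$-sparse, and $Z$ and $Z^{\mathsf T}$ are $\beta$-sparse. If column $l$ has $k\ge1$ evicted positions, then column $l$ of $U_j$ has $k+p$ entries that are at least as large in modulus as every entry in column $l$ of $Z$.*

**Proof.** The identity follows from (2.1), and the sparsity bounds by counting. If $k\ge1$ original positions are evicted, then $k+p$ other positions are kept. By (2.1), the candidates there are entries of $-U_j$, and they are no smaller in modulus than those evicted. □

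## 3 Existence under the Largest-Entry Rule

Lemma 2.3 controls the rows of $Y$ and the columns of $Z$. Schatten norms let us use both kinds of information.

**Lemma 3.1** *Let $2\le q<\infty$.*

1. *If $X$ is $M$-sparse, then $\|X\|\le M^{1/2}r(X)$ and $\|X\|_{(q)}\le M^{1/2-1/q}r_q(X)$.*
2. *For any conforming $X$ and $B$, $r_q(XB)\le r(X)^{1-2/q}\|X\|^{2/q}\|B\|_{(q)}$.*

**Proof.** The Cauchy–Schwarz inequality in each column gives

$$\|X^{\mathsf T}y\|^2\le M\sum_{i,l}X_{il}^2y_i^2\le M\,r(X)^2\|y\|^2.$$

Now write $X=M^{1/2}RQ$, where $R$ is the diagonal matrix of row norms, $Q$ has the pattern of $X$, and the nonzero rows of $Q$ have norm $M^{-1/2}$. We have just shown that $\|Q\|\le1$. For a unit vector $y$, Jensen's inequality thus gives

$$(y^{\mathsf T}Q^{\mathsf T}R^2Qy)^{q/2}\le y^{\mathsf T}Q^{\mathsf T}R^qQy.$$

Summing over an orthonormal eigenbasis of $X^{\mathsf T}X$ yields

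$$\|X\|_{(q)}^q\le M^{q/2}\operatorname{tr}(Q^{\mathsf T}R^qQ)=M^{q/2-1}r_q(X)^q.$$

For the second item, let $x_i^{\mathsf T}$ be the rows of $X$ and let $G=BB^{\mathsf T}$. Again by Jensen's inequality,

$$\sum_i(x_i^{\mathsf T}Gx_i)^{q/2}\le r(X)^{q-2}\sum_ix_i^{\mathsf T}G^{q/2}x_i\le r(X)^{q-2}\|X\|^2\operatorname{tr}G^{q/2}.\qquad\square$$

**Theorem 3.2** *For any $p\ge0$, the largest-entry rule succeeds if, for some $2\le q<\infty$,*

$$\alpha\ge20\,(m^{1/2}\chi)^{1-2/q}\,\|T\|_{(q)}^{2/q}.$$

**Proof.** Put $\psi=\|T\|_{(q)}$. The hypothesis implies

$$\alpha\ge20\min(m^{1/2}\chi,\psi)\ge20\chi.\tag{3.1}$$

We show by induction that stage $j$ is safe and $\|W_j\|_{(q)}\le2\psi$. If this holds for $j$, the second item of Lemma 3.1, with $X=W_j$ and $B=\Lambda_jW_j^{\mathsf T}$, gives

$$m^{1/2-1/q}\,r_q(U_j)\le m^{1/2-1/q}(2\chi)^{1-2/q}(2\psi)^{2/q}\,\frac{4\psi}{\alpha}\le\frac25\psi.$$

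By Lemma 2.3 and the symmetry of $U_j$, both $r_q(Y)$ and $r_q(Z^{\mathsf T})$ are at most $r_q(U_j)$. Apply the first item of Lemma 3.1 to the $2m$-sparse matrix $Y$ and the $m$-sparse matrix $Z^{\mathsf T}$. Since $\|T_{j+1}\|_{(q)}\le\psi$,

$$\|W_{j+1}\|_{(q)}\le\psi+(\sqrt2+1)\tfrac25\psi\le2\psi.$$

Moreover $W_{j+1}$ is $m$-sparse, and $r(W_{j+1})\le2\chi$ by Lemma 2.2. Hence $\|W_{j+1}\|\le2\min(m^{1/2}\chi,\psi)\le\alpha/10$ by (3.1), and stage $j+1$ is safe. □

We now use the classical bound for triangular truncation,

$$\|T\|_{(q)}\le q\,\|A\|_{(q)}\qquad(2\le q<\infty).\tag{3.2}$$

See Gohberg and Krein (1970). A short proof with constant $q/2$ for powers of two appears in Feischl (2022, Lemma 11), and interpolation gives (3.2).

**Corollary 3.3** *If $n\le m^t$ with $t\ge1$, the largest-entry rule succeeds whenever $\alpha\ge40\,m^{1/2-1/(8t)}\|A\|$.*

**Proof.** Take $q=4t$ in Theorem 3.2. Then $\chi\le\|A\|$, $\|T\|_{(q)}\le qn^{1/q}\|A\|\le qm^{1/4}\|A\|$, and $q^{2/q}\le2$. □

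This proves the upper bound on $\alpha_{\rm L}$ in Theorem 1.1.

## 4 Breakdown by Repeated Eviction

We need a block of small norm whose largest entries all have one sign. Given $\beta\ge364$, let $b=(3^d-1)/2$ be the largest number of this form with $3b+1\le\beta$. Index a matrix $N$ by the $b$ one-dimensional subspaces of $\mathbb F_3^d$, with $N_{xy}=1$ if $x\perp y$ and $N_{xy}=0$ otherwise. This standard incidence matrix is symmetric. Each row has $h=(b-1)/3\ge40$ ones, and two distinct rows share $\lambda=(h-1)/3$ of them. Maximality of $b$ gives $\beta\le9b+3$, so that

$$h\ge\beta/28,\qquad b\ge\beta/10.\tag{4.1}$$

The matrix $H:=3N-\mathbf 1\mathbf 1^{\mathsf T}$ has entries $2$ and $-1$. Since $H\mathbf 1=-\mathbf 1$ and $N^2=(h-\lambda)I$ on $\mathbf 1^\perp$,

$$\|H\|=\sqrt{2b+1}\le\tfrac32\sqrt b.\tag{4.2}$$

Removing the entries $-1$ leaves $2N$, whose norm is $2h$.

**Theorem 4.1** *Let $k\ge2$ be an integer, let $0\le p\le\beta/28$, and suppose that*

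$$\varepsilon:=160\,\beta^{\frac1{2k}-\frac12}\le\tfrac12.$$

*There is an irreducible SQD matrix $K$ of order at most $\beta^{k+1}$, with at most $\beta$ nonzeros per column, such that*

$$\|A\|\le\varepsilon,\qquad\big||K_{ii}|-1\big|\le\varepsilon^2\quad\text{for all }i,$$

*and on which the largest-entry rule meets a zero pivot, however ties are broken. We may take $K$ to be a permutation of (1.1) with $E$ and $F$ diagonal. Alternatively, we may take $K$ positive definite.*

**Proof.** Set

$$e=1/h,\qquad\gamma=2b^{1/(2k)},\qquad a=\tfrac34\gamma e,\qquad e_l=e\gamma^{\,l-k+1}\quad(0\le l\le k-1).$$

*The off-diagonal entries.* We identify indices with the vertices of a graph. Take layers $V_1,\dots,V_{s+1}$ of $b$ vertices each and one further vertex $z$. Put

$$A(V_{i+1},V_i)=eH\quad(1\le i\le s),\qquad A(z,V_1)=\xi\mathbf 1^{\mathsf T},$$

with $s$ and $\xi$ chosen below.

Make each vertex of $V_1\cup\dots\cup V_s$ the root of its own complete $b$-ary tree. Leaves have height 0, roots have height $k-1$, and every tree edge has weight $a$. For a node $x$ of height $l\ge1$, let $C_x$ be its set of children. Add a set $R_x$ of $b$ new vertices, and put

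$$A(R_x,C_x)=\begin{cases}2e_0N,&l=1,\\ e_{l-1}H,&l\ge2.\end{cases}$$

All entries not determined by symmetry are zero. The graph is connected and has degree at most $3b$.

Order the tree nodes other than roots first, by increasing height. Follow them by $V_1,\dots,V_s$, then by $z$, and finally by $V_{s+1}$ and the sets $R_x$.

*The signs.* For the first version of the theorem, give $V_i$ the sign $(-1)^i$ and $z$ the sign $+1$. Give $C_x$ the sign opposite to that of $x$, and $R_x$ the sign of $x$. Every edge then joins opposite signs. For the positive definite version, take all signs to be $+1$. Write $\sigma_x$ for the sign of a vertex $x$ and $\sigma(V_i)$ for that of a layer.

For even $s\ge2$, define $\xi_s>0$ by

$$b\,\xi_s^2\sum_{i=1}^s\sigma(V_i)4^{i-1}=1.\tag{4.3}$$

The sum equals $(4^s-1)/5$ in the first version and $(4^s-1)/3$ in the second. The hypothesis forces $\beta\ge320^2$, so $\xi_2\ge(5b)^{-1/2}\ge2e$. Let $s$ be the largest even integer with $\xi_s\ge2e$, and set $\xi=\xi_s$. Since $\xi_s/\xi_{s+2}\le\sqrt{17}$, we have $2e\le\xi\le9e$. Also $4^s\le b$, so the number of vertices is at most $4sb^k\le\beta^{k+1}$.

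*The entries that are kept.* For the moment, run Steps 2 and 3 on the columns before $z$ with the prescribed pivots $d_x=\sigma_x$. A leaf receives no update, so its column is kept whole. We claim that the column of a node $x$ of height $l\ge1$ keeps exactly the following entries:

- (i) its $h$ original entries equal to $2e_l$;
- (ii) its parent edge if $x$ is not a root, or, if $x\in V_i$, an entry in row $z$ of modulus $2^{i-1}\xi$ that is the same throughout $V_i$;
- (iii) some entries in the rows $R_x$, each of modulus $\frac32e_l$.

Suppose that the claim holds before $x$. Column $x$ is then updated only by the children of $x$ and, if $x\in V_i$ with $i\ge2$, by $h$ vertices of $V_{i-1}$. None of these updates changes an original entry of column $x$.

The children have a common pivot and have kept the block $2e_{l-1}N$ in the rows $R_x$. Each of these $b$ rows therefore receives a candidate of modulus

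$$2e_{l-1}ha=\tfrac32e_l.$$

Call these candidates *decoys*. The entries (iii) of a child $y$ produce candidates in $R_y$ of modulus $\frac32e_{l-1}a$. These are smaller than the decoys because $a<\gamma$.

If $x\in V_i$ with $i\ge2$, then $e_l=e$, and the preceding layer produces three more kinds of candidates:

- modulus $4e^2\lambda<\frac43e$ in the later rows of $V_i$;
- modulus at most $3e^2$ in the rows $R_y$, $y\in V_{i-1}$;
- modulus $2eh\cdot2^{i-2}\xi=2^{i-1}\xi$ in row $z$, with a sign independent of $x$.

Now $\xi\ge2e$, and $a>\frac32e_l$ for $l\le k-2$ because $\gamma\ge2$. Thus the $h+1$ entries (i) and (ii) are strictly larger than the $b$ decoys. All other candidates, including the original entries $-e_l$, are strictly smaller. The budget $n_x+p$ is $b+p$ or $b+1+p$. Since $p\le h$ by (4.1), it lies between $h+1$ and $h+1+b$. This proves the claim.

*The diagonal.* For $x$ before $z$, define

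$$K_{xx}=\sigma_x+\sum_{y<x}\sigma_yv_{xy}^2,$$

with $w_{xy}$ in place of $v_{xy}$ for the second variant. For all other vertices set $K_{xx}=\sigma_x$. By induction, Algorithm 2.1 produces the prescribed pivots before $z$. By (ii) and (4.3),

$$d_z=1-b\xi^2\sum_{i=1}^s\sigma(V_i)4^{i-1}=0.$$

*The norms.* Put $u=\gamma e\sqrt b$ and split $A$ into four parts.

- The tree edges have norm at most $2a\sqrt b=\frac32u$.
- The blocks $(R_x,C_x)$ occupy disjoint vertex sets. By (4.2) and $\gamma^k\ge4\sqrt b$, their sum has norm at most $\max\{2\gamma^{1-k},\frac32e\sqrt b/\gamma\}\le\frac12u$.
- The blocks between layers contribute at most $2e\|H\|\le\frac32u$.
- The edges at $z$ contribute $\xi\sqrt b\le\frac92u$.

Hence $\|A\|\le8u\le50\,b^{1/(2k)-1/2}\le\varepsilon$, by (4.1).

A row before $z$ has at most $b$ nonzero candidates from its children, each of modulus $a$, and at most $2b$ others, each of modulus at most $2e$. Therefore

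$$|K_{xx}-\sigma_x|\le b(a^2+8e^2)\le3u^2\le\varepsilon^2.$$

Finally $1-\varepsilon^2>\varepsilon$, so $K$ is SQD in the first version and positive definite in the second. □

For the lower bound on $\alpha_{\rm L}$ in Theorem 1.1, take $k=\lfloor t\rfloor-1$, so that $2k\ge t$. The matrix $K/\varepsilon$ has off-diagonal norm at most one and diagonal entries of modulus at least $3/(4\varepsilon)\ge\beta^{1/2-1/t}/220$.

The doubling in row $z$ is an unstable triangular recurrence of the kind studied by Elman (1986). In our example the instability is created by eviction. Failure does not depend on exact cancellation, since replacing $\xi$ by $2\xi$ gives $d_z=-3$.

## 5 Existence under Protected Rules

The extra entries of a protected rule may depend on the computed values and may fill entire rows. We therefore need norms that use column counts only. For a matrix $X$, call a pair $(P,Q)$ of nonnegative matrices *admissible* if $X_{il}^2\le P_{il}Q_{il}$ for all $i,l$. Define

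$$\nu(X):=\inf\big(r(P)\,r(Q^{\mathsf T})\big)^{1/2},\qquad\mu(X):=\inf\big(\|P\|_\infty\,r(Q^{\mathsf T})\big)^{1/2},$$

with infima over admissible pairs. These are instances of the product construction of Calderón (1964).

Both quantities are homogeneous and monotone in the moduli of the entries. They satisfy the triangle inequality: rescale each pair so that its two factors are equal, and use $\sqrt{xy}+\sqrt{x'y'}\le\sqrt{(x+x')(y+y')}$.

**Lemma 5.1**

1. *We have $\nu(X^{\mathsf T})=\nu(X)\le(r(X)r(X^{\mathsf T}))^{1/2}$. Every column of $X$ has $\ell_4$ norm at most $\nu(X)$.*
2. *If $X$ is $M$-sparse, then $\|X\|\le M^{1/4}\mu(X)$, $\mu(X)\le M^{1/4}r(X)$ and $\mu(X^{\mathsf T})\le M^{1/4}\nu(X)$.*
3. *If $X$ is $M$-sparse and $\Lambda$ is diagonal, then $\nu(X\Lambda X^{\mathsf T})\le\|\Lambda\|\mu(X)^2$ and $\mu(X\Lambda X^{\mathsf T})\le M^{1/4}\|\Lambda\|\mu(X)^2$.*
4. *For any conforming $B$ and $X$, $\nu(BX)\le(\|B\|\|B\|_\infty)^{1/2}\nu(X)$. The same holds for $\mu$.*

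**Proof.** Let $(P,Q)$ be admissible for $X$. We may assume that both matrices vanish wherever $X$ does.

For item 1, $(Q^{\mathsf T},P^{\mathsf T})$ is admissible for $X^{\mathsf T}$, and $(|X|,|X|)$ is admissible for $X$. Also $\sum_iX_{il}^4\le r(P)^2r(Q^{\mathsf T})^2$.

If $X$ is $M$-sparse, then

$$\|Q^{\mathsf T}\|_\infty\le M^{1/2}r(Q^{\mathsf T}).\tag{5.1}$$

The Cauchy–Schwarz inequality gives the Schur test $\|X\|^2\le\|P\|_\infty\|Q^{\mathsf T}\|_\infty$, which proves the first bound in item 2. For the second, use the pair formed by $X\circ X$ and the indicator of the pattern of $X$. For the third, use $(Q^{\mathsf T},P^{\mathsf T})$ and (5.1).

For item 3, put $G=PQ^{\mathsf T}$. Then

$$\sum_l|X_{il}X_{jl}|\le\sum_l\sqrt{P_{il}Q_{jl}}\sqrt{P_{jl}Q_{il}}\le\sqrt{G_{ij}G_{ji}}.$$

Thus $(\|\Lambda\|G,\|\Lambda\|G^{\mathsf T})$ is admissible for $X\Lambda X^{\mathsf T}$. Both bounds follow from $r(G)\le\|P\|_\infty r(Q^{\mathsf T})$ and $\|G\|_\infty\le M^{1/2}\|P\|_\infty r(Q^{\mathsf T})$.

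For item 4, put $P'=|B|P$. Let $x$, $\pi$ and $\pi'$ be corresponding columns of $X$, $P$ and $P'$. Omit coordinates of zero weight, where $x$ or $Bx$ vanishes. Consider the map $y\mapsto B(\pi\circ y)/\pi'$, with entrywise division. It has norm at most 1 on $\ell_\infty$. It has norm at most $\|B\|$ between the $\ell_2$ spaces with measures $\pi_i^2$ and $(\pi_i')^2$. By the Riesz–Thorin theorem, its norm between the corresponding $\ell_4$ spaces is at most $\|B\|^{1/2}$. Taking $y=x/\pi$ gives

$$\sum_i\frac{(Bx)_i^4}{(\pi_i')^2}\le\|B\|^2\sum_i\frac{x_i^4}{\pi_i^2}\le\|B\|^2r(Q^{\mathsf T})^2.$$

So $Q'_{il}=(BX)_{il}^2/P'_{il}$, with $0/0=0$, completes an admissible pair for $BX$ with $r(Q'^{\mathsf T})\le\|B\|r(Q^{\mathsf T})$. Finally, $r(P')\le\|B\|_\infty r(P)$ and $\|P'\|_\infty\le\|B\|_\infty\|P\|_\infty$. □

For a sparsity bound $M$, define

$$\theta:=(\tau\chi)^{1/2}\beta^{1/4},\qquad\eta:=\frac{8\tau\chi}{\alpha},\qquad\varphi:=\frac2\alpha\big(2\theta\eta+M^{1/2}\eta^2\big)=\eta\Big(\frac{4\theta}{\alpha}+\frac{16M^{1/2}\tau\chi}{\alpha^2}\Big).\tag{5.2}$$

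Lemma 3.1 gives $\tau\le\beta^{1/2}\chi$, so $\chi\le\tau\le\theta$. Call stage $j$ *$M$-controlled* if it is safe and $G:=T_j-W_j$ is $M$-sparse with $\nu(G)\le\eta$ and $\mu(G)\le M^{1/4}\eta$. Stage 0 is $M$-controlled.

**Lemma 5.2** *If stage $j$ is $M$-controlled, then $\nu(U_j-T_j\Lambda_jT_j^{\mathsf T})\le\varphi$. Every restriction $Y$ of $U_j$ to an $M$-sparse pattern satisfies*

$$\nu(Y)\le\tfrac12\eta+\varphi,\qquad\mu(Y)\le M^{1/4}\big(\tfrac12\eta+\varphi\big).$$

**Proof.** We omit the index $j$. Since $\|T\|_\infty\le\beta^{1/2}\chi$, item 4 of Lemma 5.1 shows that left multiplication by $T\Lambda$ has norm at most $2\theta/\alpha$ for both $\nu$ and $\mu$. The first assertion now follows from items 1 and 3 and the identity

$$U-T\Lambda T^{\mathsf T}=-T\Lambda G^{\mathsf T}-G\Lambda T^{\mathsf T}+G\Lambda G^{\mathsf T}.$$

Since $\nu(T\Lambda T^{\mathsf T})\le r(T\Lambda T^{\mathsf T})\le\eta/4$, we also obtain the bound on $\nu(Y)$.

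To bound $\mu(Y)$, restrict each term of

$$U=W\Lambda T^{\mathsf T}-T\Lambda G^{\mathsf T}+G\Lambda G^{\mathsf T}$$

to the given pattern. The first term has row norms at most $\eta/2$, so it contributes at most $M^{1/4}\eta/2$ by item 2. The second contributes at most $(2\theta/\alpha)\mu(G^{\mathsf T})\le(2\theta/\alpha)M^{1/4}\eta$. The third contributes at most $(2/\alpha)M^{3/4}\eta^2$ by item 3. □

**Theorem 5.3** *For any $p\ge0$, every protected rule succeeds if*

$$\alpha\ge12\,(\tau\chi)^{1/2}m^{1/4}.$$

*In particular, $\alpha\ge12\,\lceil\log_2n\rceil^{1/2}m^{1/4}\|A\|$ suffices.*

**Proof.** Take $M=m$. Then $\alpha\ge12\theta\ge12\chi$, and (5.2) gives $\varphi\le(\frac13+\frac19)\eta\le\frac12\eta$. Suppose that stage $j$ is $m$-controlled. By Lemmas 2.3 and 5.2, the matrix $Y=T_{j+1}-W_{j+1}$ is $m$-sparse, with $\nu(Y)\le\eta$ and $\mu(Y)\le m^{1/4}\eta$. Item 2 of Lemma 5.1 yields

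$$\|W_{j+1}\|\le\tau+m^{1/2}\eta\le\frac\alpha{12}+\frac\alpha{18}<\frac\alpha4.$$

By Lemma 2.2, stage $j+1$ is $m$-controlled. The first assertion follows by induction.

Repeated bisection of the index set writes $T$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $A$ on disjoint rows and columns. Hence $\tau\le\lceil\log_2n\rceil\|A\|$. Together with $\chi\le\|A\|$, this gives the second assertion. □

The next result shows that the exponent $1/4$ cannot be lowered and completes the proof of Theorem 1.1.

**Proposition 5.4** *Let $\beta>7^4$ and $p\le\beta/28$. There is a positive definite matrix $K=I+A$ of order at most $\beta$, with $\|A\|\le7\beta^{-1/4}$, on which no protected rule succeeds.*

**Proof.** Take $b$, $h$, $N$ and $H$ from §4, and define $a>0$ by $a^4=2(2b+1)/h^2$. By (4.1), $a^4\le14/h\le392/\beta<1$. On three consecutive index sets $V_1,V_2,V_3$ of size $b$, put

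$$A(V_2,V_1)=aI,\quad A(V_3,V_1)=aH/\|H\|,\quad A(V_3,V_2)=-\delta N,\quad A(V_3,V_3)=\delta(\mathbf 1\mathbf 1^{\mathsf T}-I).$$

Choose $0<\delta<1/b$ so small that $\|A\|\le\sqrt2a+2b\delta\le7\beta^{-1/4}$.

The columns in $V_1$ are kept whole. The pivots in $V_2$ equal $1-a^2$, and the nonzero candidates in those columns form the block $-\delta N-a^2H/\|H\|$. Each column keeps its $h$ negative entries and at most $p\le h$ positive ones. The kept block $X$ therefore has column sums at most $-ha^2/\|H\|=-\sqrt2$.

Nothing is dropped in $V_3$. The remaining pivots are thus those of an exact factorization of a symmetric matrix $S\preceq K(V_3,V_3)-XX^{\mathsf T}$. Since $\mathbf 1^{\mathsf T}S\mathbf 1\le b(1+b\delta-2)<0$, they cannot all be positive. □

## 6 The Shift Strategy and Interior-Point Methods

Algorithm 3.3 of Orban (2013) first forms $\hat K=S^{-1/2}KS^{-1/2}$, where $S$ is the diagonal matrix of Euclidean column norms of $K$. It then tries to factor $\hat K+\alpha_i\Sigma$ for $\alpha_0=0$ and $\alpha_{i+1}=\max(2\alpha_i,\alpha_{\min})$, where $\Sigma$ holds the signs of the diagonal. For positive definite input this is the strategy of Lin and Moré (1999). Our lower bound survives both the scaling and the search over shifts.

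**Corollary 6.1** *For all sufficiently large $\beta$, all $p\le\beta/28$ and all $\alpha_{\min}>0$, there is an SQD matrix $K$ with at most $\beta$ nonzeros per column such that:*

1. *$\hat K$ has condition number below 3;*
2. *the largest-entry rule meets a zero pivot at every trial shift $\alpha_i\le\beta^{1/2}/1000$;*
3. *every protected rule succeeds at every shift above $c\,\beta^{1/4}\log\beta$, where $c$ is an absolute constant.*

*We may take $E$ and $F$ diagonal or, alternatively, $K$ positive definite.*

**Proof.** Let $B$ be the matrix of Theorem 4.1 with $k=\lceil\log_2\beta\rceil$, and let $\Sigma$ hold the signs of its diagonal. Then $\varepsilon\le230\beta^{-1/2}\le1/100$ for large $\beta$. Fix a trial shift $\alpha_i\le\beta^{1/2}/1000$, and consider

$$B_x=xB-\alpha_i\Sigma,\qquad\alpha_i+\tfrac12\le x\le\alpha_i+2.$$

The off-diagonal part of $B_x$ has norm below $0.3$. Its diagonal has the signs $\Sigma$ and moduli within $0.01$ of $x-\alpha_i$.

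At the left endpoint, all row sums of $B_x\circ B_x$ are below 1. At the right endpoint, its diagonal exceeds 1. Hence its Perron root equals 1 for some $x$. By irreducibility there is a positive vector $y$ with $(B_x\circ B_x)y=y$. Put

$$K^{(i)}=\operatorname{diag}(y)^{1/2}B_x\operatorname{diag}(y)^{1/2}.$$

Column $j$ of $K^{(i)}$ has norm $y_j$, so the scaled form of $K^{(i)}$ is $B_x$. Shifting it by $\alpha_i$ gives $xB$, which produces a zero pivot.

Since the Perron root is 1, the diagonal moduli of $B_x$ are at most 1, and one of them is at least $\sqrt{0.91}$. All of them therefore exceed $0.9$. The eigenvalues of $B_x$ thus have moduli in $[0.6,1.3]$.

Let $K$ be the direct sum of the finitely many $K^{(i)}$. Scaling and factorization act on each summand separately, which gives items 1 and 2. Each summand has order at most $\beta^{k+1}$, so Theorem 5.3 gives item 3. □

Regularized interior-point methods for linear and separable convex quadratic programs lead to (1.1) with diagonal blocks $E\succeq\rho I$ and $F\succeq\delta I$, where $\rho,\delta>0$. Orban (2013, §6) studies when such systems are H-matrices. For $E=\rho I$ and $F=\delta I$ that property requires $\rho\delta>\|\,|C|\,\|^2$, which may be of order $\beta\|C\|^2$. For large $\beta$ and $p\le\beta/28$, Theorem 4.1 shows that the largest-entry rule can fail on such diagonal blocks with $\rho\delta$ of order $\beta\|C\|^2$. Protected rules satisfy the following bound.

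**Corollary 6.2** *Let $E\succeq\rho I$ and $F\succeq\delta I$ be diagonal. Every protected rule succeeds on every symmetric permutation of (1.1) if*

$$\rho\delta\ge144\,\lceil\log_2n\rceil\,(\beta+p)^{1/2}\|C\|^2.$$

**Proof.** Once the kept positions are fixed, Algorithm 2.1 commutes with symmetric scaling by a positive diagonal matrix. Scale the two groups of variables by $\rho^{-1/2}$ and $\delta^{-1/2}$. Then apply Theorem 5.3 with $\alpha=1$ and $\|A\|=\|C\|/\sqrt{\rho\delta}$. □

The condition does not involve the barrier term in $E$, so it holds uniformly over the interior-point iterates.

## 7 Larger Memory Parameters

An eviction requires more than $p$ large fill entries in one column. When $p$ is much larger than $\beta$, this weakens the feedback of §4.

**Theorem 7.1** *If $\beta\le p\le\beta^2$, the largest-entry rule succeeds whenever*

$$\alpha\ge64\,(\tau\chi)^{1/2}\max\big\{\beta^{3/4}p^{-1/4},\ \beta^{1/4}p^{1/8}\big\}.$$

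**Proof.** Put $M=4p$ and $\omega=\beta^{1/2}p^{-1/4}\ge1$. The hypothesis says that $\alpha\ge64\omega\theta$ and $\alpha^2\ge4096\,\omega p^{1/2}\tau\chi$. By (5.2),

$$\varphi\le\omega\varphi\le\big(\tfrac1{16}+\tfrac1{128}\big)\eta\le\tfrac18\eta.$$

Suppose that stage $j$ is $M$-controlled, and take $Y$ and $Z$ from Lemma 2.3. Let $\zeta$ be the largest modulus of an entry of $Z$. If $\zeta>0$, some column of $U_j$ has $p$ entries of modulus at least $\zeta$. The same column of $T_j\Lambda_jT_j^{\mathsf T}$ has Euclidean norm at most $\eta/4$. By Lemma 5.2 and item 1 of Lemma 5.1, the difference of the two columns has $\ell_4$ norm at most $\varphi$. Taking Euclidean norms over those $p$ positions gives

$$p^{1/2}\zeta\le\tfrac14\eta+p^{1/4}\varphi,\qquad\text{so that}\qquad\beta^{1/2}\zeta\le\tfrac14\eta+\omega\varphi\le\tfrac38\eta.$$

Both $r(Z)$ and $r(Z^{\mathsf T})$ are at most $\beta^{1/2}\zeta$. Lemma 5.1 therefore gives $\nu(Z)\le\frac38\eta$ and $\mu(Z)\le\frac38M^{1/4}\eta$. Adding the bounds of Lemma 5.2, we obtain $\nu(Y+Z)\le\eta$ and $\mu(Y+Z)\le M^{1/4}\eta$. Finally,

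$$\|W_{j+1}\|\le\tau+M^{1/2}\eta\le\frac\alpha{64}+\frac\alpha{256}.$$

By Lemma 2.2, stage $j+1$ is $M$-controlled, and induction completes the proof. □

For $p$ of order $\beta^{4/3}$, this gives $\alpha_{\rm L}=O(\beta^{5/12}\sqrt{\log n})$. Some restriction on $p$ in Theorem 4.1 is therefore necessary.

## 8 Concluding Remarks

When $p\le\beta/28$ and the order is unrestricted, keeping the largest entries has, up to a constant, the same worst-case existence threshold as dropping arbitrary entries. On the examples that show this, any rule that protects the input pattern succeeds with a polynomially smaller shift and no additional memory.

These results concern existence and do not compare the quality of the resulting preconditioners. The constants have not been optimized, and the examples of §4 are far too large to run. Whether eviction causes restarts in applications is a question for experiment.

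Several theoretical questions remain. The coefficient of $1/t$ in the exponent of $\alpha_{\rm L}$ is not determined: for large $t$, Corollary 3.3 and Theorem 4.1 place it between $1/8$ and $1/2+o(1)$. We do not know whether Theorem 7.1 is sharp, or whether the logarithm in Theorem 5.3 is needed. Finally, the example of Proposition 5.4 is positive definite, so protected rules may admit a smaller threshold when $E$ and $F$ are diagonal.
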